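# A Lower Bound for Newton–Krylov Methods and Safe Screening on Gaussian Polyhedra, Attained by the Semismooth Newton Method

Claude

*Autonomous unpublished manuscript*

**Abstract**
How many linear systems must be solved to project a point onto a large polyhedron? We study this question for an $m\times n$ Gaussian constraint matrix with $m$ proportional to $n$. We consider methods that work in rounds. A round fixes diagonal weights and right-hand sides by arbitrary rules, and then performs up to $m^\gamma$ matrix–vector products, where $\gamma<1/2$. This covers Krylov implementations of semismooth Newton, augmented Lagrangian and interior-point methods within that budget. With high probability, after $k\le\log_{3/2}\log m-C$ rounds every such method has relative error at least $\exp(-C(3/2)^k)$, and cannot have safely screened all but a smaller fraction of the inactive constraints. The objective may be any convex function, provided that the solution is unique, has norm of order $\sqrt n$, and leaves order $m$ well-scaled constraints inactive. The bound is attained. For projection under one-sided constraints with a standard Gaussian right-hand side and $m/n\to\alpha\in(0,2)$, the line search semismooth Newton method terminates after $\log_{3/2}\log m+O(1)$ iterations with high probability.

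**Keywords** Polyhedral projection problem · Safe screening · Semismooth Newton method · Lower complexity bound · Average-case analysis

## 1 Introduction

This paper concerns the problem
$$\min\{f(x):\ l\le Ax\le u\},\tag{1.1}$$
where $A\in\mathbb R^{m\times n}$ has rows $A_i$, the bounds $l<u$ may be infinite, and $f$ is closed, proper and convex. The main example is $f(x)=\frac12\|x-y\|^2+\delta_{\mathcal X}(x)$, where $\delta_{\mathcal X}$ is the indicator function of a box. This is the polyhedral projection problem of Hager and Zhang [9] and of Wang, Shen, Zhang and Yang [21]. Throughout, the entries of $A$ are independent $N(0,1/n)$ variables, and $(f,l,u)$ is independent of $A$.

### 1.1 The Dual Problem and Previous Works

Consider the projection of $y$ onto $\{x:Ax\le u\}$. Put $W=AA^T$, $q=Ay-u$ and
$$x(\lambda)=y-A^T\lambda,\qquad w(\lambda)=u-Ax(\lambda)=W\lambda-q.$$
The dual problem is to minimize $\frac12\lambda^TW\lambda-q^T\lambda$ over $\lambda\ge0$. For any $s>0$, its solutions are the zeros of the proximal gradient residual
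$$R(\lambda)=\min\{s\lambda,\ w(\lambda)\}.\tag{1.2}$$

Two techniques are combined in [21] to accelerate dual methods. Safe screening [8] discards constraints that are inactive at the solution. The semismooth Newton method [10, 17] solves a model problem determined by the current guess of the active set. Eventual identification of the inactive constraints and local quadratic convergence are proved in [21]. Ndiaye, Fercoq and Salmon [16] bound identification times from above in terms of a nondegeneracy margin. Ding, Feng and Li [7] obtain local superlinear convergence for degenerate projections.

Since $R$ is piecewise affine, the local theory describes the stage at which the active set is essentially known. It does not say how quickly this stage is reached, or whether a better choice of linear systems would reach it sooner. Fractional orders of convergence, governed by the measure of the nearly degenerate set, appear as upper bounds in Ulbrich's function space theory [20].

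Among lower bounds, Arjevani, Shamir and Shiff [1] treat second-order methods on worst-case smooth functions. Celentano, Montanari and Wu [6] treat general first-order methods on Gaussian data for a fixed number of iterations, and their result is the closest in spirit to ours. Celentano, Cheng, Pananjady and Verchand [5] extend the exact analysis of given algorithms on Gaussian data beyond first-order updates.

### 1.2 Our Contributions

Write $K_m=\log\log m/\log(3/2)$. The main result, Theorem 3.1, is a lower bound for all methods of the following kind. Each round consists of linear algebra with preselected diagonal weights and at most $m^\gamma$ products, $\gamma<1/2$, and the computation between rounds is unrestricted (Definition 2.1). Suppose that $m$ is proportional to $n$ and that the instance is regular (Definition 3.1). Then, with high probability, for all $k\le K_m-C$,
$$\|x^k-x^*\|\ge\sqrt n\,e^{-C(3/2)^k},$$
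and any safe set of discarded constraints misses at least $me^{-C(3/2)^k}$ inactive ones. Thus no choice of weights, smoothing or screening gives a dimension-free order of convergence above $3/2$.

The proof uses the principle behind screening as an obstruction. Inactive constraints do not influence the solution, so their slacks retain randomness that the method has not observed. One round produces only vectors that are affine in this kind of randomness, and such vectors cannot reproduce the edge of the slack distribution at zero.

Theorem 4.1 shows that the bound is sharp. For projection onto $\{x:Ax\le u\}$ with standard Gaussian $u$, $\|y\|=O(\sqrt n)$ and $m/n\to\alpha\in(0,2)$, the semismooth Newton method with Armijo line search, started at zero with $s=1-m/(2n)$, terminates after $K_m+O(1)$ iterations with high probability. It is therefore optimal up to an additive constant. For $\alpha>2$ this polyhedron is empty with high probability [14].

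### 1.3 Organization of the Paper

Section 2 defines the class of methods. Section 3 proves the lower bound, and Sect. 4 analyzes the semismooth Newton method. Section 5 concludes.

The letters $c,C$ denote positive constants independent of $m$ and of the iteration index. The letter $L$ denotes a quantity $(\log m)^C$. All three may change between occurrences. We write w.h.p. for "with probability tending to one", $P_U$ for the orthogonal projector onto $U$, $\|z\|_m=\|z\|/\sqrt m$, and $\bar k=\lceil3\log\log m\rceil$.

## 2 Methods That Work in Rounds

### 2.1 The Class of Methods

**Definition 2.1** A *method of width $p$* knows $f,l,u$, and may use randomization and unlimited computation. It learns about $A$ only as follows. At the start of each round it selects $p$ diagonal $m\times m$ matrices and $p$ vectors of $\mathbb R^m$. The span of these vectors is the initial *workspace* $\mathcal W$. It then performs at most $p$ operations of three kinds:

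- (O1) choose any $x\in\mathbb R^n$, observe $Ax$, and adjoin $Ax$ to the subspace $\mathcal W$;
- (O2) choose $\lambda\in\mathcal W$ and observe $A^T\lambda$;
- (O3) choose $\lambda\in\mathcal W$ and a selected matrix $D$, and adjoin $D\lambda$ to $\mathcal W$.

Every choice may depend measurably on everything observed so far. After round $k$ the method outputs a point $x^k$ and a set $I^k\subseteq[m]$ of discarded constraints.

***Remark 2.1*** One round can execute a dual proximal gradient step. It can also execute order $p$ Krylov steps for a system with matrix $D+AHA^T$ or $H+A^TDA$, where $H$ is any known matrix. These are the systems of semismooth Newton, smoothing Newton, augmented Lagrangian and interior-point methods. Many such systems may be treated in the same round. If $m/n\le\alpha<1$, then w.h.p. $D+I$ preconditions $D+AA^T$ to a bounded condition number for all diagonal $D\succeq0$, so one round solves any such system to accuracy $e^{-cp}$.

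### 2.2 Two Standard Tools

At a given moment, let $\mathcal H$ be the history, including $(f,l,u)$. Let $V$ and $U$ be the spans of all vectors chosen so far in (O1) and (O2), respectively. The first tool is Gaussian conditioning [2, 3].

**Lemma 2.1** *Given $\mathcal H$, the matrix $A-P_{U^\perp}AP_{V^\perp}$ is known, and $P_{U^\perp}AP_{V^\perp}$ is distributed as $P_{U^\perp}ZP_{V^\perp}/\sqrt n$, where $Z$ is a standard Gaussian matrix.*

In particular, the next answer to (O1) satisfies
$$Ax\in AV+U+\operatorname{span}(g),\tag{2.1}$$
where $g\sim N(0,I_m)$ is independent of $\mathcal H$. Indeed, take a unit vector $v\perp V$ with $x\in V+\operatorname{span}(v)$, and add to $\sqrt nP_{U^\perp}Av$ an independent standard Gaussian vector of $U$.

The second tool combines symmetrization with the maximal inequality for finite classes [4], and Warren's theorem [18, 22].

**Lemma 2.2** *Let $\xi_1,\dots,\xi_m$ be independent, and let $|\phi_{\theta,i}(\xi_i)|\le F_i(\xi_i)$ for all $\theta$. Suppose that for every realization the vector $(\phi_{\theta,i}(\xi_i))_i$ takes at most $e^H$ values as $\theta$ varies, where $H\ge1$. Then*
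$$\mathbb E\sup_\theta\Big|\sum_i\big(\phi_{\theta,i}(\xi_i)-\mathbb E\phi_{\theta,i}(\xi_i)\big)\Big|\le C\Big(H\sum_i\mathbb EF_i^2\Big)^{1/2}.$$
*Moreover, $N$ polynomials of degree at most $\Delta$ in $d$ variables have at most $(C\Delta N)^d$ sign patterns.*

### 2.3 The Vectors Produced in One Round

Fix $\gamma\in(0,1/2)$ and a method of width at most $m^\gamma$. We append the product $Ax^k$ to round $k$, so that the width is $p\le m^\gamma+1$. Let $\mathcal H_k,U_k,V_k$ refer to the end of round $k$. Then $x^k\in V_k$ and $\dim U_k+\dim V_k\le kp$.

**Definition 2.2** A *Gaussian family over $\mathcal H_k$* is a family of random vectors
$$X_i(\theta)=\mu_i(\theta)+\langle\sigma_i(\theta),\xi_i\rangle,\qquad\theta\in\mathbb R^d,\quad d\le m^{2\gamma}\log m.$$
Here $\mu_i,\sigma_i$ are polynomial maps of degree at most $m$ determined by $\mathcal H_k$. Given $\mathcal H_k$, the $\xi_i$ are independent standard Gaussian vectors.

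**Lemma 2.3** *For $k\le\bar k$, there is a Gaussian family over $\mathcal H_k$ that contains $u-Ax$ for all $x\in V_{k+1}$, on the coordinates where $u$ is finite.*

***Proof*** Form a list consisting of the finite part of $u$, the selected vectors of round $k+1$, bases of $U_k$ and $AV_k$, and the vectors $g$ supplied by (2.1) during this round. Pad the last group to $p$ independent Gaussian vectors, and let $\xi_i$ collect their $i$th entries.

By (2.1) and induction, at each moment of the round the spaces $\mathcal W$, $U$ and $AV$ lie in the span of this list and of the results of (O3) so far. Hence $u-Ax$ is an output of the following program. Append $p$ vectors to the list, each being a linear combination of the selected diagonal matrices applied to a linear combination of the current list. Then take a final linear combination.

Let $\theta$ consist of all the coefficients. There are $O((k+1)p^2)$ of them. The $i$th output entry is affine in $\xi_i$ and polynomial of degree at most $2p+1$ in $\theta$. □

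## 3 Lower Bound via Inactive Constraints

Fix $\kappa\ge1$, assume $1/\kappa\le m/n\le\kappa$, and put
$$I_0=\{i:\ |u_i|\le\kappa,\ u_i-l_i\ge1/\kappa\}.$$
A constraint is *inactive* if $l_i<A_ix^*<u_i$.

**Definition 3.1** An instance of (1.1) is *regular* if it has a unique solution $x^*$, if $1/\kappa\le\|x^*\|/\sqrt n\le\kappa$, and if at least $m/\kappa$ constraints in $I_0$ are inactive.

We write $w^*=u-Ax^*$ and $\eta=(1/2-\gamma)/4$. For small $\delta>0$, let
$$\Lambda=4\log(1/\delta),\qquad N_\delta=\{i\in I_0:\ \delta\le w_i^*\le2\delta\}.$$

### 3.1 Inactive Constraints

We use the screening principle twice: *a unique solution remains the unique solution when inactive constraints are removed.* To see this, suppose that another point were at least as good for the relaxed problem. The points near $x^*$ on the segment towards it would be feasible for (1.1) and at least as good as $x^*$.

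**Lemma 3.1** *There is $c_1>0$ such that, for $m^{-\eta}\le\delta\le c$, outside an event of probability $2e^{-c\delta m}$ every regular instance satisfies*
$$|N_\delta|\ge c_1\delta m,\qquad\#\{i\in I_0:\ 0<w_i^*\le3\Lambda\delta\}\le C\Lambda\delta m.\tag{3.1}$$

***Proof*** By the screening principle, (1.1) has a unique solution with active set $S$ exactly when two conditions hold. First, the problem with only the constraints in $S$ has a unique solution, at which all of them are active. Second, this point satisfies the other constraints strictly.

Condition on $(f,l,u)$, on the active set and on its rows. These determine $x^*$. The values $A_ix^*$ of the inactive constraints are then independent $N(0,\|x^*\|^2/n)$ variables truncated to $(l_i,u_i)$. For a regular instance and inactive $i\in I_0$, the density of $w_i^*$ on $(0,1/\kappa)$ lies between $c$ and $C$. Chernoff's inequality gives (3.1). □

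**Lemma 3.2** *Let $T\subseteq[m]$ be determined by $\mathcal H_k$. There are a random point $x^\circ$ and a vector $g$ which, given $\mathcal H_k$, is standard Gaussian in $\mathbb R^T$ and independent of $x^\circ$, with the following property. If the solution is unique and all constraints in $T$ are inactive, then $x^*=x^\circ$ and*
$$A_Tx^*-\frac{\operatorname{dist}(x^\circ,V_k)}{\sqrt n}\,g\ \in\ (AV_k+U_k)_T,$$
*where the subscript denotes restriction to $T$.*

***Proof*** Let $x^\circ$ solve the problem without the constraints in $T$, and set $x^\circ=0$ if that problem has no unique solution. Let $\Pi$ project onto the vectors that are supported on $T$ and orthogonal to $U_k$.

The rows outside $T$ are functions of $(I-\Pi)A$. By Lemma 2.1, $x^\circ$ is therefore conditionally independent of $\Pi AP_{V_k^\perp}$. Choose, as a function of $x^\circ$, a unit vector $v\perp V_k$ with $P_{V_k^\perp}x^\circ=\operatorname{dist}(x^\circ,V_k)v$. Then $\sqrt n\,\Pi Av$ is standard Gaussian in the range of $\Pi$ and independent of $x^\circ$.

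The orthogonal complement of this range in $\mathbb R^T$ is $(U_k)_T$. Adding an independent standard Gaussian vector of that complement gives $g$. The screening principle gives $x^*=x^\circ$. □

### 3.2 Gaussian Families Cannot Fit the Small Slacks

Define
$$J_-=(-\infty,-\delta/8],\qquad J_0=[\delta/2,3\delta],\qquad J_+=[\delta/8,2\Lambda\delta].$$

**Lemma 3.3** *Let $\pi$ be the law $N(\mu,\sigma^2)$ with $\sigma\ge0$, and let $\Lambda\ge6$. The following hold with absolute constants.*

(a) *If $\delta/8<\mu\le\Lambda\delta$, then $\pi(J_-)+\pi(J_+)\ge c$.*

(b) *Otherwise, $\pi(J_0)\le C\pi(J_-)+\delta^2$.*

***Proof*** Let $\Phi$ be the standard normal distribution function. In (a), if $\sigma\le\Lambda\delta$ then $\pi(J_+)\ge1/3$, and if $\sigma>\Lambda\delta$ then $\pi(J_-)\ge\Phi(-2)$.

In (b), if $\mu\le\delta/8$, reflection about $\mu$ maps $J_0$ into $J_-$. Now let $\mu>\Lambda\delta$. We may assume $\sigma>0$. With $z=(\mu-3\delta)/\sigma$ we have
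$$\pi(J_0)\le\Phi(-z),\qquad\pi(J_-)\ge\Phi(-z(1+8/\Lambda)).$$
If $z^2\ge\Lambda$, the first bound is at most $e^{-\Lambda/2}=\delta^2$. If $z^2<\Lambda$, the ratio of the two bounds is at most $C$, because $\Phi'(t)/\Phi(-t)\le t+1$ for $t\ge0$. □

**Proposition 3.1** *There are $c_2,\epsilon_0>0$ with the following property. Let $k\le\bar k$, $\epsilon\le\epsilon_0$ and $\delta=\epsilon/\log^3(1/\epsilon)\ge m^{-\eta}$. Let $I\subseteq I_0$ be determined by $\mathcal H_k$, and let $X$ be a Gaussian family over $\mathcal H_k$. Outside an event of probability $O(m^{-\eta})$, the conditions*

(i) *the instance is regular and $\operatorname{dist}(x^*,V_k)\ge\epsilon\sqrt n$,*

(ii) *some $\theta$ satisfies $|X_i(\theta)-w_i^*|\le\delta/10$ for all but $c_2\delta m$ indices $i\in I$,*

*together imply $|N_\delta\setminus I|\ge c_1\delta m/2$.*

***Proof*** We may assume (3.1) for regular instances. All other probabilities are conditional on $\mathcal H_k$. Let $\pi_{\theta,i}$ be the law of $X_i(\theta)$ for fixed $\theta$, and put
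$$F_\theta=\{i\in I:\ \delta/8<\mu_i(\theta)\le\Lambda\delta\}.$$
The collection of sets $F_\theta$ is determined by $\mathcal H_k$. By Lemma 2.2 it has at most $e^H$ members, with $H=Lm^{2\gamma}$. The same lemma and Markov's inequality show that, outside probability $O(m^{-\eta})$,
$$\Big|\#\{i\in E:\ X_i(\theta)\in J\}-\sum_{i\in E}\pi_{\theta,i}(J)\Big|\le\delta^2m\tag{3.2}$$
for all $\theta$, all $J\in\{J_-,J_0,J_+\}$ and both $E\in\{F_\theta,I\setminus F_\theta\}$.

Suppose that (i) and (ii) hold and the conclusion fails. Then $|N_\delta\cap I|\ge c_1\delta m/2$. Since $w^*\ge0$, at most $c_2\delta m$ entries $X_i(\theta)$ with $i\in I$ lie in $J_-$. By (3.1), at most $C\Lambda\delta m$ lie in $J_+$. Lemma 3.3 and (3.2) now give
$$|F_\theta|\le C\Lambda\delta m,\qquad\#\{i\in I\setminus F_\theta:\ X_i(\theta)\in J_0\}\le C(c_2+\delta)\delta m.$$
All but $c_2\delta m$ indices of $N_\delta\cap I$ have $X_i(\theta)\in J_0$. If $c_2$ and $\epsilon_0$ are small, it follows that $F_\theta\cap N_\delta$ contains a set $T$ of size $t=\lceil c_1\delta m/4\rceil$. The constraints in $T$ are inactive, and $\|w_T^*\|\le2\delta\sqrt t$.

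We show that such a set is unlikely to exist. Fix $T$. By Lemma 3.2, the event just described forces $u_T-\sigma g$ to lie within $2\delta\sqrt t$ of a fixed subspace of dimension at most $kp\le t/2$. Here $\sigma=\operatorname{dist}(x^\circ,V_k)/\sqrt n$ is independent of $g$, and $\sigma\ge\epsilon$ on the event. Bounding the Gaussian density on the orthogonal complement of the subspace gives probability at most $(C\delta/\epsilon)^{t/2}$.

A set of size at most $C\Lambda\delta m$ has at most $(C\Lambda)^t$ subsets of size $t$. The total probability is therefore at most
$$e^H\big(C\Lambda\sqrt{\delta/\epsilon}\big)^t\le e^H2^{-t}$$
for small $\epsilon_0$. Since $t\ge cm^{1-\eta}$ and $H=o(t)$, this is $O(m^{-\eta})$. □

### 3.3 The Lower Bound

**Theorem 3.1** *Fix $\kappa\ge1$ and $\gamma\in(0,1/2)$, and let $1/\kappa\le m/n\le\kappa$. There is $C=C(\kappa,\gamma)$ such that, for every method of width at most $m^\gamma$, the following holds with probability $1-o(1)$, uniformly in the method and in $(f,l,u)$. If the instance is regular, then for all $1\le k\le K_m-C$:*

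(a) *$\|x^k-x^*\|\ge\sqrt n\,\exp(-C(3/2)^k)$;*

(b) *either $I^k$ contains an active constraint, or at least $m\exp(-C(3/2)^k)$ inactive constraints lie outside $I^k$.*

***Proof*** Take $\epsilon_0\le1/\kappa$ small, and define
$$\epsilon_{k+1}=\epsilon_k^{3/2}/\log^6(1/\epsilon_k),\qquad\delta_k=\epsilon_k/\log^3(1/\epsilon_k).$$
The numbers $t_k=\log(1/\epsilon_k)$ satisfy $t_{k+1}=\frac32t_k+6\log t_k\le2t_k$. Hence
$$(2/3)^kt_k\le t_0+6\sum_{j\ge0}(2/3)^j\log(2^jt_0)\le C.$$
Thus $\delta_k\ge\exp(-C(3/2)^k)$, and $\delta_k\ge m^{-\eta}$ for $k\le K_m-C$. We apply Proposition 3.1 twice for each such $k$, so the exceptional events have total probability $o(1)$. We also assume $\|A\|\le C$, which holds w.h.p.

We claim that $\operatorname{dist}(x^*,V_k)\ge\epsilon_k\sqrt n$. For $k=0$ this follows from regularity, since $V_0=\{0\}$. Suppose that it holds for $k$ and fails for $k+1$. By Lemma 2.3, some member of a Gaussian family over $\mathcal H_k$ is within $C\epsilon_{k+1}\sqrt m$ of $w^*$ on $I_0$. The number of its entries with error above $\delta_k/10$ is at most
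$$C\epsilon_{k+1}^2m/\delta_k^2=C\delta_km/t_k^3\le c_2\delta_km.$$
Proposition 3.1 with $I=I_0$ gives $N_{\delta_k}\setminus I_0\ne\emptyset$, which is impossible. The claim follows, and it gives (a) because $x^k\in V_k$.

For (b), let $I=I^k\cap I_0$, and take $g$ from Lemma 3.2 with $T=I$. The vectors in $u_I+(AV_k+U_k)_I+\operatorname{span}(g)$ form a Gaussian family over $\mathcal H_k$. If all constraints in $I^k$ are inactive, this family contains $w_I^*$. Proposition 3.1 then yields $c_1\delta_km/2$ inactive constraints outside $I^k$. □

## 4 The Semismooth Newton Algorithm Attains the Bound

In this section we project a deterministic $y$ with $\|y\|=O(\sqrt n)$ onto $\{x:Ax\le u\}$. We assume $u\sim N(0,I_m)$ and $m/n\to\alpha\in(0,2)$.

### 4.1 The Algorithm

Take $s=1-m/(2n)$ in (1.2), and put
$$h(\lambda)=s\lambda-w(\lambda),\qquad S(\lambda)=\{i:h_i(\lambda)>0\},\qquad\rho(\lambda)=\|R(\lambda)\|_m.$$
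Then $R(\lambda)=s\lambda-h(\lambda)_+$. The *Newton point* $\lambda^S$ equals $W_{SS}^{-1}q_S$ on $S$ and zero elsewhere.

**Algorithm 1:** Semismooth Newton method with Armijo line search [10, 17]

1. Set $\lambda^0=0$ and $k=0$.
2. If $R(\lambda^k)=0$, stop. Otherwise set $S_k=S(\lambda^k)$ and $\hat\lambda^k=\lambda^{S_k}$.
3. Let $\omega_k$ be the largest $\omega\in\{1,\frac12,\frac14,\dots\}$ with $\rho(\lambda^k+\omega(\hat\lambda^k-\lambda^k))\le(1-\omega/2)\rho(\lambda^k)$.
4. Set $\lambda^{k+1}=\lambda^k+\omega_k(\hat\lambda^k-\lambda^k)$, increase $k$, and return to step 2.

Let $\Theta_S$ be the diagonal indicator matrix of $S$, and define
$$\Sigma_S=2\Theta_S-I,\quad J_\Theta=s(I-\Theta)+\Theta W,\quad B=(sI-W)(sI+W)^{-1},\quad b=q+Bq.$$
Note that $\|B\|\le1$. Direct calculation gives
$$J_{\Theta_S}(\lambda^S-\lambda)=\Theta_Sh(\lambda)-s\lambda,\tag{4.1}$$
$$h(\lambda^S)=B\Sigma_Sh(\lambda^S)+b,\qquad(sI+W)(I-B\Sigma_S)=2J_{\Theta_S}^T.\tag{4.2}$$
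The first identity in (4.2) is the Newton equation for an absolute value equation [13].

Call $S$ *small* if $|S|\le\beta n$, where $\beta=(2+\alpha)/4\in(\alpha/2,1)$.

**Lemma 4.1** *W.h.p., $\|W\|\le C$, $c\le\|q\|_m\le C$, and $W_{SS}\succeq cI$ for all small $S$. On this event, $\|J_\Theta^{-1}\|\le C$ for every diagonal $\Theta$ with entries in $[0,1]$ and small support.*

***Proof*** The first two bounds are standard. For a fixed unit vector $z$ we have $\mathbb P(\|A^Tz\|\le2t)\le(Ct)^n$. Using nets, the probability that $\|A\|\le C$ and that $\|A^Tz\|\le t$ for some unit $z$ with small support is at most $2^m(C/t)^{\beta n}(Ct)^n$. This tends to zero for a small constant $t$.

If $J_\Theta z=r$, put $z'=z-r/s$ and $w'=Wz-r$. Then $s(I-\Theta)z'+\Theta w'=0$. Hence $z'$ has small support and $\langle z',w'\rangle\le0$. Therefore $c\|z'\|^2\le\langle z',Wz'\rangle\le C\|z'\|\|r\|$. □

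By (4.1) and (4.2), whenever the sets involved are small,
$$\|(I-B\Sigma_S)^{-1}\|\le C,\quad\|\lambda^{S(\lambda)}-\lambda\|\le C\|R(\lambda)\|,\quad\|\lambda^S-\lambda^{S'}\|\le C\|h(\lambda^{S'})_{S\triangle S'}\|.\tag{4.3}$$
Let $\mathcal K$ be the convex hull of the Newton points of small sets. It contains $0=\lambda^\emptyset$, and $\|\lambda\|_m\le C$ on $\mathcal K$.

### 4.2 A Neighborhood Independent of the Dimension

**Lemma 4.2** *W.h.p., the instance is regular for a constant $\kappa$, and $R$ has a zero $\lambda^*=\lambda^{S^*}$ with $S^*=S(\lambda^*)$ and $\big||S^*|-m/2\big|\le m^{2/3}$. Moreover, $h^*=h(\lambda^*)$ and $M=2(I-B\Sigma_{S^*})^{-1}-I$ satisfy:*

(a) *$\min_i|h_i^*|\ge m^{-2}$, and $\#\{i:|h_i^*|\le\delta\}\le C\delta m$ for all $\delta\ge m^{-2/3}$;*

(b) *$M=D+E$, where $D\succeq0$ is diagonal and $\|E_{TT}\|^2\le C\frac{|T|}m\log\frac{em}{|T|}$ for all nonempty $T$.*

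***Proof*** Fix $S$ with $\big||S|-m/2\big|\le m^{2/3}$. Let $\mathcal G_S$ be the event that (a) and (b) hold with $S$ in place of $S^*$. We first show that $\mathbb P(\mathcal G_S)\to1$ uniformly in $S$.

The law of $(A,u)$ is invariant under left multiplication by $O\in SO(S)\times SO(S^c)$. This maps $h(\lambda^S)$ to $Oh(\lambda^S)$ and $M$ to $OMO^T$. Thus $h(\lambda^S)_S$ has a uniform direction, and its norm is at least $s\|q_S\|/\|W\|\ge c\sqrt m$ w.h.p. It is therefore a standard Gaussian vector times a scalar that is at least $c$ w.h.p. Given $(A,u_S)$, the entries of $h(\lambda^S)$ outside $S$ are independent with densities at most one. A union bound and Chernoff's inequality at dyadic $\delta$ give (a).

With $K=B\Sigma_S$ and $z=(I-K)v$, we have $\langle z,Mz\rangle=\|v\|^2-\|Kv\|^2\ge0$. So the Haar average $D$ of $OMO^T$ is a nonnegative multiple of the identity on each block. W.h.p. $\|M\|\le C$. For fixed unit vectors $v,v'$, concentration of Lipschitz functions on products of rotation groups [15] then gives
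$$\mathbb P_O\big(|\langle v',(OMO^T-D)v\rangle|>t\big)\le2e^{-cmt^2}.$$
A union bound over $T$ and over $1/4$-nets of its unit sphere gives (b).

Now use the sign invariance argument of [14]. Changing the signs of rows of $(A,u)$ preserves their law and the event $\mathcal G_S$, and changes the corresponding signs of $h(\lambda^S)$. On $\mathcal G_S$, exactly one of the $2^m$ choices makes $h(\lambda^S)$ positive on $S$ and negative elsewhere. In that case $R(\lambda^S)=0$, and $S$ is the active set of the projection. These events are disjoint for distinct $S$, and their total probability is $2^{-m}\sum_S\mathbb P(\mathcal G_S)\to1$.

Finally, $\|x^*\|\le C\sqrt n$ because $\lambda^*\in\mathcal K$, and $\|Ax^*\|\ge\|(-u)_+\|\ge c\sqrt m$. At least $m/3$ constraints are inactive, and w.h.p. at most $m/10$ have $|u_i|>2$. So the instance is regular. □

**Lemma 4.3** *There is a constant $\bar\rho\in(0,4^{-4}]$ such that, w.h.p., every $\lambda\in\mathcal K$ with $\rho=\rho(\lambda)\le\bar\rho$ satisfies:*

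(a) *$S(\lambda)$ is small and $\|\lambda-\lambda^*\|_m\le C\rho$, and $S(\lambda)=S^*$ if $\rho\le m^{-3}$;*

(b) *if $\lambda=\lambda^S$ with $S$ small, then $\rho(\lambda^{S(\lambda)})\le\rho\cdot\max\{\rho,1/m\}^{1/4}$.*

***Proof*** Lemma 4.2(a) with $\delta=t^{2/3}$ shows that
$$\|h_T^*\|_m\le t\ \text{ and }\ t\ge1/m\quad\Longrightarrow\quad|T|\le Ct^{2/3}m.\tag{4.4}$$

(a) Write $R,w,h$ for the values at $\lambda$. The vectors $\lambda'=\lambda-R/s$ and $w'=w-R$ are nonnegative and complementary, so $\langle\lambda'-\lambda^*,w'-w^*\rangle\le0$. Hence $\langle\lambda-\lambda^*,W(\lambda-\lambda^*)\rangle\le C\rho m$ and $\|w-w^*\|_m\le C\sqrt\rho$.

On $S(\lambda)\setminus S^*$ we have $w=R$ and $h^*=-w^*$. By (4.4), $S(\lambda)\cup S^*$ is small if $\bar\rho$ is small. Also $R=J_\Theta(\lambda-\lambda^*)$ for a diagonal $\Theta$ with entries in $[0,1]$ supported on this union. Lemma 4.1 gives the error bound. If $\rho\le m^{-3}$, then $\|h-h^*\|<m^{-2}$, so $S(\lambda)=S^*$.

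(b) Put $T=S\triangle S^*$, $T'=S(\lambda)\triangle S^*$ and $\hat\rho=\max\{\rho,1/m\}$. On $T$, each of $|h_i|$ and $|h_i^*|$ equals $s|\lambda_i-\lambda_i^*|$ or $|w_i-w_i^*|$. On $T'$ we have $|h_i^*|\le|h_i-h_i^*|$. Thus $\|h_T\|_m\le C\rho$, and (4.4) gives $|T\cup T'|\le C\hat\rho^{2/3}m$.

Extend restrictions by zero. Since $\Sigma_Sh=\Sigma_{S^*}(h-2h_T)$, identity (4.2) yields
$$h^*-Eh_T=h_{T^c}+Dh_T.$$
Each entry on the right is a nonnegative multiple of $h_i$. On $T'$ we have $h_ih_i^*\le0$, and therefore $|h_i^*|\le|(Eh_T)_i|$. By (4.3) and Lemma 4.2(b),
$$\rho(\lambda^{S(\lambda)})\le C\|h_{T'}^*\|_m\le C\hat\rho^{1/3}\log^{1/2}(1/\hat\rho)\,\rho.$$
Decreasing $\bar\rho$ completes the proof. □

This proves order $5/4$. To reach $3/2$ we show that the iterates remain nearly Gaussian.

### 4.3 Gaussian Structure of the Iterates

A *schedule* is a deterministic sequence of stepsizes in $(0,1]$. Its *run* is the iteration with these stepsizes and no stopping test. The run ends at $\bar k$, or earlier if $S_k$ is not small. Write $h^k=h(\lambda^k)$, $\hat h^k=h(\hat\lambda^k)$, $\Sigma_k=\Sigma_{S_k}$ and $\rho_k=\rho(\lambda^k)$.

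**Lemma 4.4** *For a fixed schedule, w.h.p. $|h_i^k|>e^{-\log^2m}$ for all $i$ and all $k$ in the run. Consequently, computing each $\hat h^k$ with error at most $e^{-\log^2m}$ does not change the sets $S_k$.*

***Proof*** Fix $A$ with $\|W\|\le C$, and fix all entries of $u$ except $u_i$. Then $q_i$ has density at most one. By induction, its range splits into at most $(m+1)^k$ intervals on which $S_0,\dots,S_{k-1}$ are constant and $h^k$ is affine.

The derivative of $h_i(\lambda^S)$ in $q_i$ is $1$ for $i\notin S$ and at least $s/\|W\|$ for $i\in S$. As $\lambda^k$ is a fixed convex combination of Newton points, $h_i^k$ has slope at least $c$ on each interval. The failure probability for $(i,k)$ is thus at most $C(m+1)^ke^{-\log^2m}$. The sum over $i$ and $k\le\bar k$ tends to zero. □

Richardson's iteration for $W_{SS}$ reaches this accuracy in $\log^3m$ steps. After one round that computes $q$, each iteration of a run can therefore be simulated by one round of width $O(\log^3m)$. Theorem 3.1 gives, for each fixed schedule, w.h.p.,
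$$\|x(\lambda^k)-x^*\|\ge\sqrt n\,e^{-C(3/2)^k}\quad\text{for all }k\le K_m-C\text{ in the run}.\tag{4.5}$$

The next lemma is a quantitative form of the principle behind orthogonal and vector approximate message passing [12, 19]. Tracking a Gaussian part and a residual over many iterations is an idea also used in [11].

**Lemma 4.5** *Let $v_1=q,v_2,\dots,v_r$, with $r\le L$, be vectors such that $v_j$ is a function of $q,Bv_1,\dots,Bv_{j-1}$. On an extended probability space there is a standard Gaussian $m\times(2r+1)$ matrix $G$ with the following properties, where $P$ projects onto its range and $Q=I-P$:*

(a) *$q\in\operatorname{range}G$ and $Bv_j\in\operatorname{range}G+\operatorname{span}(v_1,\dots,v_j)$;*

(b) *w.h.p., $\|QBQv_j\|\le Lm^{-1/2}\|v_j\|$ for all $j$.*

***Proof*** We first check that $\mathbb E(\operatorname{tr}B)^2\le C$. Put $t=n^{-1}\operatorname{tr}(sI+W)^{-1}$. Gaussian integration by parts in $\mathbb E\operatorname{tr}A^T(sI+W)^{-1}A$ gives
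$$\mathbb E[(m/n-st)(1+t)-t]=O(1/n).$$
The Poincaré inequality gives $\operatorname{Var}t=O(n^{-2})$. The quadratic in brackets equals $-s(t-t_0)(t+2)$ with $t_0=m/(2ns)$, and $\operatorname{tr}B=2sn(t-t_0)$. The bound follows.

The pairs $(OBO^T,Oq)$ and $(B,q)$ have the same law for orthogonal $O$. We maintain a known subspace $N$, containing all queries and answers, such that the conditional law of $B$ is invariant under conjugation by orthogonal maps fixing $N$ pointwise. Initially $N=\operatorname{span}(q)$, and the first column of $G$ is $q$ divided by the standard deviation of its entries.

When $Bz$ is revealed for a known $z\in N$, its component orthogonal to $N$ has a uniform direction. Using auxiliary randomness, write that component as a multiple of $P_{N^\perp}g$, with $g$ standard Gaussian and independent of the past. Append $g$ to $G$ and adjoin it to $N$. The invariance persists.

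To process $v_j$, let $e_j$ be its normalized component orthogonal to $N$, or zero if there is none. Adjoin $e_j$ to $N$, reveal $Be_j$, and then reveal $Bv_j$. This proves (a).

Let $N'$ be the subspace just before $e_j\ne0$ is adjoined. By invariance, $(P_{N'}Be_j,e_j^TBe_j)$ has the law of $(P_{N'}Be,e^TBe)$, where $e$ is uniform on the unit sphere of $N'^\perp$ and conditionally independent of $B$. By the trace bound, the mean square of this pair is $O(r/m)$. The rest of $Be_j$ has norm at most one and is parallel to $P_{N^\perp}g$, where $N=N'+\operatorname{span}(e_j)$. Its distance from $\operatorname{span}(g)$ is at most $\|P_Ng\|/\|P_{N^\perp}g\|$. Hence w.h.p. $\|QBe_j\|\le Lm^{-1/2}$ for all $j$.

Also $\|Pe_j\|\le Lm^{-1/2}$ w.h.p., since $e_j$ is orthogonal to the earlier columns of $G$ and independent of the later ones. The nonzero $e_j$ are orthonormal. So $Qv_j=Qe'$ for some $e'$ in their span with $\|e'\|\le2\|v_j\|$. Now $\|QBQe'\|\le\|QBe'\|+\|Pe'\|$ gives (b). □

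The active set depends discontinuously on the iterate. The following estimate shows that a small piecewise linear error changes few signs.

**Lemma 4.6** *Let $g$ be standard Gaussian in $\mathbb R^d$. Let $X=\langle\nu,g\rangle$ and $X_j=\langle\nu_j,g\rangle$, $0\le j\le k$, where all normals are unit vectors and $\sin\angle(\nu,\nu_j)\ge\vartheta>0$. Let $r(g)$ be linear on each cell cut out by $X_0,\dots,X_k$. If $\tau\in(0,1/2)$ and $\mathbb P(|r|\ge x)\le\tau+\tau^2/x^2$ for all $x>0$, then*
$$\mathbb P(|X|\le|r|)\le C(k+1)\,\tau\log(1/\tau)/\vartheta.$$

***Proof*** The cases $|r|<\tau$ and $|r|\ge\sqrt\tau$ contribute at most $3\tau$. The rest is covered by $O(\log(1/\tau))$ events $\{|X|\le2x,\ |r|\ge x\}$ with $\tau\le x\le\sqrt\tau$. Fix one and put $a=\tau/x\le1$.

The joint density of $(X,X_j)$ is at most $1/\vartheta$. So the part of the event where $\min_j|X_j|\le a$ has probability at most $C(k+1)\tau/\vartheta$.

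For the other part, condition on the line through $g$ in direction $\nu$. If the line meets this part at a point $g'$, then $r$ is affine on $g'+[-a,a]\nu$, and $|r|\ge x$ on one half of that segment. This half lies in $\{|X|\le3\}$ and has conditional probability at least $ca$. The event itself has conditional probability at most $2x$. This part therefore has probability at most $C(x/a)\mathbb P(|r|\ge x)\le C(x^2+\tau)\le C\tau$. □

Fix a schedule. We simulate its run using products with $B$. Approximate $\hat h^k$ by $\lceil\log^3m\rceil$ steps of
$$z\leftarrow\tfrac12(z+B\Sigma_kz+b),$$
starting at zero, and also query $\Sigma_kz$ for the last $z$. The parallelogram law and (4.3) show that this map is a contraction with factor $1-c$. By Lemma 4.4, w.h.p. the simulated iterates $\tilde h^k$ are within $e^{-\log^2m}$ of $h^k$ and have the same signs. These errors are absorbed in the bounds below.

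Apply Lemma 4.5 to these queries, and let $g_i\in\mathbb R^d$ be the rows of $G$. By (a) of that lemma, $q$, $Bq$ and $b$ lie in $\operatorname{range}G$. By (a) and induction,
$$\tilde h^{k+1}\in\operatorname{span}\Big\{\Big(\prod_{j\in J}\Sigma_j\Big)Ga:\ J\subseteq\{0,\dots,k\},\ a\in\mathbb R^d\Big\}.\tag{4.6}$$
Set $\operatorname{sign}0=-1$. Since $d\le L$, standard Gaussian bounds and Lemma 2.2 give the following w.h.p.

- (G1) $\|G^TG/m-I\|=o(1)$ and $\max_i\|g_i\|\le L$.
- (G2) Consider any union of at most $2^{\bar k+4}$ sets, each defined by at most $\bar k+5$ weak or strict linear inequalities. The fraction of the $g_i$ in it differs from its Gaussian measure by at most $Lm^{-1/2}$.
- (G3) $\big\|\sum_i\operatorname{sign}\langle a,g_i\rangle\,g_ig_i^T\big\|\le L\sqrt m$ for all $a\ne0$.

In (G3) the summands have mean zero because they are odd. Define $a_k$ by $P\tilde h^k=Ga_k$, and let
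$$\zeta_k=m^{-1/2}+\tfrac1m\#\{i:\ \operatorname{sign}\langle a_j,g_i\rangle\ne(\Sigma_j)_{ii}\text{ for some }j\le k\}.$$
The sequence $\zeta_k$ is nondecreasing, and $\zeta_0=m^{-1/2}$ because $\tilde h^0=q$.

**Proposition 4.1** *There is a constant $C_1$ such that, for every fixed schedule and $\varepsilon>0$, the following holds w.h.p. Whenever $k<\bar k$ is reached and $\zeta_k\le m^{-\varepsilon}$:*

(a) *$S_k$ is small, and for all $\omega\in[0,1]$,*
$$\rho(\lambda^k+\omega(\hat\lambda^k-\lambda^k))\le(1-\omega)\rho_k+C_1(\omega\rho_k)^{3/2}+L\sqrt{\zeta_k};$$

(b) *$\zeta_{k+1}\le L\zeta_k^{2/3}$;*

(c) *if $S_{k+1}$ is small and $\|\hat\lambda^{k+1}-\hat\lambda^j\|_m\ge\chi\ge\zeta_k^{1/4}$ for all $j\le k$, then $\zeta_{k+1}\le L\zeta_k/\chi^2$.*

***Proof*** We first prove by induction on $j\le k$ that $S_j$ is small and
$$\|Q\hat h^j\|_m\le L\zeta_j,\qquad\langle\hat h^j,q\rangle\ge cm.\tag{4.7}$$
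The vector $h^j$ is a convex combination of $q,\hat h^0,\dots,\hat h^{j-1}$. Hence $\langle h^j,q\rangle\ge cm$, and $c\le\|a_j\|\le C$ by (G1). By (G2), $|S_j|=m/2+o(m)$, so $S_j$ is small. By (G1) and (G3), $\|P\Sigma_jP\|\le L\zeta_j$.

Put $r=Q\hat h^j$. Identity (4.2) gives
$$r=QBQ\Sigma_j\hat h^j+QBP\Sigma_jP\hat h^j+QBP\Sigma_jr.$$
By Lemma 4.5(b), the first two terms have total norm at most $e=L\zeta_j\sqrt m$. In the last term all factors have norm at most one, and the result has norm at least $\|r\|-e$. Each of the two projections in it therefore removes a vector of norm at most $(2e\|r\|)^{1/2}$. Thus
$$c\|r\|\le\|r-B\Sigma_jr\|\le e+2(2e\|r\|)^{1/2},$$
and $\|r\|\le Ce$. It follows that $\|P\Sigma_j\hat h^j\|_m=o(1)$. Since $Bq\in\operatorname{range}G$,
$$\langle\hat h^j,q\rangle=\langle P\Sigma_j\hat h^j,Bq\rangle+2s\,q^T(sI+W)^{-1}q\ge cm.$$
This proves (4.7), with constants independent of $j$ and of the schedule. For $j\le k+1$ we deduce
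$$\|Qh^j\|_m\le L\zeta_k,\qquad c\le\|a_j\|\le C,\qquad\langle a_j,a_0\rangle\ge c.\tag{4.8}$$

(a) Put $\Delta=\omega(\hat h^k-h^k)$. By (4.1), the residual at the trial point differs from $(1-\omega)R(\lambda^k)$ only where $h$ changes sign. The difference is bounded entrywise by $(|\Delta|-|h^k|)_+$.

Replacing $\Delta$ by $P\Delta=Ga'$ and $h^k$ by $Ga_k$ changes the $\|\cdot\|_m$ norm of this bound by at most $L\zeta_k$. By (4.3), $\|a'\|\le C\omega\rho_k$. For standard Gaussian $g$, put $X=\langle a_k,g\rangle$ and $Y=\langle a',g\rangle$. Then
$$\mathbb E(|Y|-|X|)_+^2\le C\|a'\|^3.$$
Indeed, write $Y=tX+Y'$ with $Y'$ independent of $X$. If $|t|\le1/2$, then $(|Y|-|X|)_+\le(|Y'|-|X|/2)_+$, and $X$ has bounded density. If $|t|>1/2$, then $\|a'\|\ge c$ and $\mathbb EY^2\le C\|a'\|^3$.

Integrate (G2) over the level sets of $|Y|-|X|$, up to the level $L$ supplied by (G1). The empirical second moment exceeds the expectation by at most $Lm^{-1/2}\le L\zeta_k$. This proves (a).

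(b) A sign disagreement at step $k+1$ requires $|\langle a_{k+1},g_i\rangle|\le|(Q\tilde h^{k+1})_i|$. By (G2) and (4.8), for every $x>0$ the fraction of such indices is at most $Cx+Lm^{-1/2}+L\zeta_k^2/x^2$. Take $x=\zeta_k^{2/3}$.

(c) Let $T=S_{k+1}\triangle S_j$. By (4.3), (4.7) and (G1),
$$\chi\le L\sqrt{|T|/m}+L\zeta_k,$$
so $|T|/m\ge\chi^2/L$. Since $\chi^2\ge\zeta_k^{1/2}$, part (b) shows that $\zeta_{k+1}$ and $Lm^{-1/2}$ are negligible compared with $\chi^2/L$. By (G2), the angle between $a_{k+1}$ and $a_j$ is at least $\chi^2/L$. By (4.8) it is at most $\pi-c$. Its sine is therefore at least $\chi^2/L$.

By (4.6), $(Q\tilde h^{k+1})_i$ is a linear function of $g_i$ whose coefficients depend on $i$ only through the signs $(\Sigma_j)_{ii}$, $j\le k$. Replace these signs by $\operatorname{sign}\langle a_j,g\rangle$. This gives a function $r(g)$ that is linear on the cells of $a_0,\dots,a_k$ and satisfies $r(g_i)=(Q\tilde h^{k+1})_i$ for all but $\zeta_km$ indices.

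By (G2) and (4.8), the Gaussian measure of $\{|r|\ge x\}$ is at most $\tau+\tau^2/x^2$, with $\tau=L\zeta_k$. Lemma 4.6 bounds the measure of $\{|\langle a_{k+1},g\rangle|\le|r(g)|\}$ by $L\zeta_k/\chi^2$. Another use of (G2) proves (c). □

### 4.4 Convergence Analysis of Algorithm 1

**Theorem 4.1** *Consider the projection of a deterministic $y$ with $\|y\|=O(\sqrt n)$ onto $\{x:Ax\le u\}$, where $u\sim N(0,I_m)$ and $m/n\to\alpha\in(0,2)$. W.h.p., Algorithm 1 is well defined, satisfies*
$$\|x(\lambda^k)-x^*\|\le C\sqrt n\,\exp(-c(3/2)^k),$$
*and stops at the exact solution after $K$ iterations, where $|K-K_m|\le C$.*

*Moreover, some method of width $O(\log^3m)$ outputs the exact set of inactive constraints within $K_m+C$ rounds w.h.p. For fixed $\gamma<1/2$ there is $C_\gamma$ such that every method of width at most $m^\gamma$ does so within $K_m-C_\gamma$ rounds with probability $o(1)$.*

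***Proof*** Let $C_0$ be a constant with $\rho_0\le C_0$ w.h.p. Decrease $\bar\rho$ so that $(C_1+1)^2\bar\rho\le1/16$. Choose a power $\bar\omega$ of $1/2$ and an integer $k_0\ge1$ with
$$C_1(\bar\omega C_0)^{1/2}\le1/4,\qquad(1-\bar\omega/2)^{k_0-1}C_0\le\bar\rho.$$
Consider the schedules with $\omega_k\in\{1,\frac12,\dots,\bar\omega\}$ for $k<k_0$ and $\omega_k=1$ afterwards. Their number is independent of $m$. We may therefore assume that (4.5) and Proposition 4.1 hold for all of them, with $\varepsilon=\frac15(2/3)^{k_0}$. By Proposition 4.1(b), all have $\zeta_{k_0}\le m^{-2\varepsilon}$.

*The damped phase.* Suppose that the first $k<k_0$ steps of Algorithm 1 follow one of these schedules. By (4.5) and Lemma 4.3(a), $\rho_k\ge c$. Proposition 4.1(a) then shows that $\bar\omega$ passes the line search test, and that the full step passes if $\rho_k\le\bar\rho$. By the choice of $k_0$, the latter case occurs for some $k<k_0$.

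From then on the iterates are Newton points, and Lemma 4.3(b) shows that every full step is accepted. So Algorithm 1 follows one of the schedules, and
$$\rho_{k+1}\le\rho_k\max\{\rho_k,1/m\}^{1/4}\le\rho_k/4\qquad(k\ge k_0).\tag{4.9}$$

*The phase of order $3/2$.* We claim that $\zeta_k\le m^{-\varepsilon}$ as long as $k_0\le k<\bar k$ and $\rho_k\ge m^{-\varepsilon/20}$. Assume this up to $k$, and let $\rho_{k+1}\ge m^{-\varepsilon/20}$.

For $j\le k$, either the full step was accepted and $\rho(\hat\lambda^j)=\rho_{j+1}$, or it was rejected and $\rho(\hat\lambda^j)>\rho_j/2$. In both cases $\rho(\hat\lambda^j)\ge\rho_{k+1}/2$. On the other hand, $\rho(\hat\lambda^{k+1})\le\rho_{k+1}/4$. Since $R$ is Lipschitz, Proposition 4.1(c) applies with $\chi=c\rho_{k+1}$.

By (4.9), $\prod_{j=k_0+1}^{k+1}\rho_j\ge\rho_{k+1}^5$. Since $L^{\bar k}=m^{o(1)}$,
$$\zeta_{k+1}\le\zeta_{k_0}L^{\bar k}\rho_{k+1}^{-10}\le m^{-3\varepsilon/2+o(1)}\le m^{-\varepsilon}.$$
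This proves the claim. In the same range, Proposition 4.1(a) gives
$$\rho_{k+1}\le C_1\rho_k^{3/2}+Lm^{-\varepsilon/2}\le(C_1+1)\rho_k^{3/2}.$$
Hence $\rho_k\le\exp(-c(3/2)^k)$ in this range, and $\rho_k<m^{-\varepsilon/20}$ for some $k\le K_m+C$.

*Termination.* By (4.9), each later step multiplies the residual by at most $m^{-\varepsilon/80}$. After a bounded number of steps it is below $m^{-3}$, and by Lemma 4.3(a) the next iterate is $\lambda^*$. Thus $K\le K_m+C$, while (4.5) gives $K\ge K_m-C$. The error estimate follows from Lemma 4.3(a) for $k\ge k_0$, using $(3/2)^k\le C\log m$ in the final steps. For $k<k_0$ it follows from $\lambda^k\in\mathcal K$.

For the last assertions, simulate all the schedules in parallel by Richardson's iteration. Output the complement of $S(\lambda)$ for the computed iterate $\lambda$ with the smallest residual. Lemmas 4.3(a) and 4.4 show that this is correct w.h.p. The converse is Theorem 3.1(b), since the instance is regular. □

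***Remark 4.1*** The threshold $\gamma=1/2$ in Theorem 3.1 cannot be raised. Split $[m]$ into blocks of length $\lceil\sqrt m\rceil$. Select the diagonal indicators of the blocks and the indicator vectors of the residue classes. Any vector can then be placed in the workspace by $\lceil\sqrt m\rceil$ operations (O3). For $\gamma>1/2$, the entire simulation above fits into one round.

***Remark 4.2*** The duality gap test of [21] uses a ball of radius $r\ge\|x^k-x^*\|$ around $x^k$, and discards constraint $i$ only if $u_i-A_ix^k>r\|A_i\|$. In the present model, w.h.p. all $\|A_i\|\ge1/2$ and $\|u-Ax^k\|\le C(\sqrt n+r)$. So at most $C(1+n/r^2)$ constraints pass. By Theorem 3.1(a), this is at most $\sqrt m$ for $k\le K_m-C$, whichever method of that theorem supplies the center. Ball tests thus remove a positive fraction of the constraints only within a bounded number of iterations of termination. This says nothing about the regime $m\gg n$, where [21] reports its largest gains.

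## 5 Conclusion

On regular instances with Gaussian constraints and $m$ proportional to $n$, no method in the class of Definition 2.1 with width $m^\gamma$, $\gamma<1/2$, can approximate the solution or screen safely with a dimension-free order above $3/2$. For one-sided polyhedra with a standard Gaussian right-hand side, the line search semismooth Newton method attains this order, and its iteration count is optimal up to an additive constant. This is consistent with local quadratic convergence, whose neighborhood may shrink with the dimension.

The lower bound concerns access to $A$ through products. It does not cover methods that read the whole matrix, and it transfers to direct solvers only when they can be simulated, as in Lemma 4.4. The matching upper bound is not proved here for two-sided or box constraints.
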